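# OPTIMAL DATA PROCUREMENT WITHOUT TRUSTED FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A buyer of training data must choose sellers from their own descriptions of what they hold. How much welfare can she secure when the descriptions, the prices and the delivered labels may all be false? For least squares with the V-optimal objective, the GRADES mechanism (Anonymous, 2026) elicits costs and labels with a $(1-e^{-\gamma},1)$ bi-criteria welfare guarantee, where $\gamma=1/(1+h)$ and $h$ bounds the sellers' leverage. It takes the reported features on trust, and it can pay more than the data are worth.

We design the Lottery Auction with Scored Evidence via Relaxation (LASER). For every fixed $h$, it runs in expected polynomial time and achieves a $(\gamma,1)$ guarantee on expected welfare. Honesty about features, cost and labels together is a dominant strategy, and the buyer's expected payment is at most the expected value she receives. The guarantee is optimal: unless NP = RP, an $(\alpha,\beta)$ guarantee is achievable in polynomial time exactly when $\alpha\le\beta/(1+h)$.

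## 1 INTRODUCTION

A laboratory that buys clinical records usually sees only a description of each cohort before it signs a contract. The hospital knows whether that description is accurate, what the labels cost to produce, and whether the labels it sends are real. What should the laboratory buy, and at what price?

Anonymous (2026) formalize this question in the experimental-design model of Lu et al. (2024). A principal buys from a set $S$ of at most $k$ sellers and wants to maximize the welfare $v(S)-c(S)$, her reduction in test error minus the sellers' costs. Their main result, Theorem 2.2, is that GRADES elicits costs truthfully and obtains welfare at least $(1-e^{-\gamma})v(O)-c(O)$ for every feasible set $O$. Three obstacles stand in the way of a stronger theorem.

- **The submodularity barrier.** The analysis uses only the submodularity ratio of $v$. With that ratio and a value oracle alone, $1-e^{-\gamma}$ cannot be improved (Harshaw et al., 2019).
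- **Unverifiable features.** GRADES assumes that features are reported honestly. Without this assumption a seller's type is a matrix together with a cost, so single-parameter auction theory no longer applies. A seller with worthless data can then profit (Example B.1).
- **Complementary datasets.** Two datasets can be worth more together than apart. Critical-bid payments can then exceed the total value bought (Example B.1).

**Our results.** LASER overcomes all three (Theorem 2.2). It optimizes a concave surrogate over selection probabilities and draws the winners from a lottery that is close to pairwise independent. Each winner pays a fee and receives a quadratic score whose mean is her term in the surrogate.

| | GRADES | LASER |
|---|---|---|
| Value factor at $\beta=1$ | $1-e^{-1/(1+h)}$ | $1/(1+h)$ |
| for $h\to0,\ h=\frac14,\ h=1$ | $0.632,\ 0.551,\ 0.393$ | $1,\ 0.8,\ 0.5$ |
| Elicited | cost, labels | features, cost, labels |
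| Expected payment at most expected value | no | yes |
| Allocation | deterministic | randomized |

Theorem 2.3 gives a matching hardness result for every $h$ and $\beta$. The earlier hardness threshold $1-e^{-\beta}$ (Anonymous, 2026, Theorem 2.3) concerns unrestricted leverage, where we rule out every positive constant.

The improvement has two qualifications. Our welfare bound holds in expectation over the lottery. It is also a worst-case bound for a given leverage, so GRADES may certify more on an instance known to have a much larger submodularity ratio. For these situations, Proposition 2.4 keeps the deterministic allocation of GRADES and removes its trust in features. Proposition 2.5 treats markets with no known leverage bound.

### RELATED WORK

**Auctions that score information.** Our payments combine the Vickrey–Clarke–Groves principle with a quadratic scoring rule. Braverman & Oshri (2014) join an auction to a scoring rule to hire one expert. Mezzetti (2004) uses realized payoffs to implement efficient decisions with interdependent values. Cai et al. (2015) score regression data against an independent unbiased estimate, as we do. Hu et al. (2026) buy from one seller whose scalar quality is private, and obtain approximate truthfulness in large samples. Here there are many winners, their types are matrices, and truthfulness is exact.

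**From relaxations to mechanisms.** Deng et al. (2025) turn greedy algorithms into truthful procurement auctions, and prove non-negative buyer surplus for submodular values. We instead optimize over a fixed range of lotteries, following Lavi & Swamy (2011) and Dughmi et al. (2011). From the latter we also take the idea of sampling exactly from an optimum that can only be approximated.

Our surrogate adapts the perspective relaxation (Frangioni & Gentile, 2006). Relaxations of this kind are rounded for sparse ridge regression by Pilanci et al. (2015), Xie & Deng (2020) and Yi & Li (2026). Their bounds, like Mussmann's (2026) analysis of greedy design, concern the remaining loss. Guarantees for the reduction in loss have been obtained through weak submodularity (Das & Kempe, 2018; Harshaw et al., 2019; Thiery & Ward, 2022). Our lottery is due to Sampford (1967). Lemma 3.5 bounds its covariance in the spirit of Hájek (1964) and Gabler (1981).

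## 2 LEAST SQUARES PROCUREMENT WITH PRIVATE FEATURES

### 2.1 THE PROCUREMENT GAME

Labels follow $y=x^\top\theta+\epsilon$ with independent Gaussian noise of known variance, which we normalize to 1. The principal has public data $D_0=(X_0,y_0)$, a test design $X^{\rm test}\in\mathbb R^{m\times d}$, and a capacity $1\le k\le N$. Both $X_0$ and $X^{\rm test}$ have rank $d$. Let $\check\theta_0$ be the least-squares fit on $D_0$, and put
$$P=(X_0^\top X_0)^{-1},\qquad A=\tfrac1m (X^{\rm test})^\top X^{\rm test},\qquad \vartheta=\theta-\check\theta_0 .$$
As in Anonymous (2026), the prior on $\theta$ is flat. We condition on $D_0$ throughout, so $\vartheta\sim\mathcal N(0,P)$.

Seller $i\in[N]$ privately knows her features $X_i\in\mathbb R^{n_i\times d}$ and her cost $c_i>0$. Her *leverage* is $h_i=\lambda_{\max}(X_iPX_i^\top)$. A public number $h$ satisfies $h_i<h$ for all $i$, and
$$\gamma=1/(1+h).$$
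When features are trusted, $h$ can be set arbitrarily close to $\max_ih_i$. Designs, costs and parameters are rational. Play proceeds as follows.

1. **Report.** Before her labels are realized, seller $i$ announces a cost $\hat c_i>0$ and features $\hat X_i$ of leverage below $h$, with any number of rows.
2. **Allocate.** The principal selects $S$ with $|S|\le k$.
3. **Deliver and pay.** A winner either spends $c_i$ and observes $y_i$, or spends and observes nothing. She delivers any square-integrable $\hat y_i$ computed from what she has seen. She sees neither the test labels nor other sellers' labels. The principal then observes $y^{\rm test}$ and pays her $p_i$. Losers receive nothing.

Utility is payment minus expenditure. *Honest play* means reporting $(X_i,c_i)$ and, if selected, acquiring and delivering $y_i$. We ask for three properties.

1. **Full truthfulness.** Whatever the others do, honest play maximizes a seller's expected utility, and an honest winner has $\mathbb E[p_i\mid S]\ge c_i$. After a true report, altering acquired labels is strictly worse unless $X_i^\top\hat y_i=X_i^\top y_i$ almost surely, in which case the principal's fit is unchanged.
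2. **No deficit.** Under honest play, $\mathbb E\sum_{i\in S}p_i\le\mathbb E\,v(S)$.
3. **$(\alpha,\beta)$-approximation,** for $\alpha,\beta\in(0,1]$. Under honest play, $\mathbb E[v(S)-c(S)]\ge\alpha v(O)-\beta c(O)$ for all $|O|\le k$.

**Value and surrogate.** Let $I(S)=P^{-1}+\sum_{i\in S}X_i^\top X_i$. Adding the data of $S$ reduces the expected test error of least squares by
$$v(S)=\operatorname{tr}(AP)-\operatorname{tr}\big(AI(S)^{-1}\big).$$

For random vectors in $\mathbb R^d$, write $\langle f,g\rangle=\mathbb E[f^\top Ag]$. Seller $i$'s residual labels are $r_i=y_i-X_i\check\theta_0=X_i\vartheta+\epsilon_i$. The linear corrections to $\check\theta_0$ that she can supply form the space
$$E_i=\{M_ir_i:M_i\in\mathbb R^{d\times n_i}\}.$$
For $a\in E=E_1\times\dots\times E_N$ and $x\in[0,1]^N$, let $\bar a=\sum_ia_i$ and $xa=(x_ia_i)_i$. Define
$$K(a,a')=\langle\bar a,\bar a'\rangle-\gamma\sum_i\langle a_i,a_i'\rangle,\qquad K(a)=K(a,a).$$

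**Definition 2.1 (Surrogate).** For a parameter $\kappa>0$, let $\tilde v(x)=\max_{a\in E}\Phi(x,a)$, where
$$\Phi(x,a)=2\Big\langle\vartheta,\sum_ix_ia_i\Big\rangle-\kappa K(xa)-\sum_ix_i\|a_i\|^2. \tag{1}$$

By Lemma 3.3, the maximum is attained at the unique solution $a=a(x)$ of the linear system
$$\langle\vartheta,\bar o\rangle=\kappa K(xa,o)+\sum_i\langle a_i,o_i\rangle\qquad\text{for all }o\in E. \tag{2}$$
No labels are needed to solve it. For $a_i=M_ir_i$ we have
$$\langle\vartheta,a_i\rangle=\operatorname{tr}(AM_iX_iP),\qquad\langle a_i,a_j\rangle=\operatorname{tr}\big(AM_i(X_iPX_j^\top+\mathbf 1[i=j]\,\mathbb I)M_j^\top\big).$$

### 2.2 THE LASER MECHANISM

Write $x_{-i}$ for $x$ with coordinate $i$ set to zero.

> **The LASER Mechanism.**
> **Input:** a parameter $\kappa$, a range $\mathcal X\subseteq[0,1]^N$, and a lottery with marginals $x$ for each $x\in\mathcal X$.
>
> 1. **Report.** Build $\Phi$ from the reported features, and set $G(x,a)=\Phi(x,a)-\sum_i\hat c_ix_i$.
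> 2. **Allocate.** Choose $x\in\mathcal X$ maximizing $\tilde v(x)-\sum_i\hat c_ix_i$, and draw $S$ from its lottery. Let $a=a(x)$, with matrices $M_i$.
> 3. **Deliver and pay.** Let $\check\vartheta$ be the least-squares fit on the test data minus $\check\theta_0$. For each winner $i$, put
> $$f_i=M_i(\hat y_i-\hat X_i\check\theta_0),\quad R_i=\mathbb I-\kappa\sum_{j\ne i}x_jM_j\hat X_j,\quad\rho_i=1+\kappa(1-\gamma)x_i .$$
> Pay $p_i=b_i-\mathrm{fee}_i$, where
> $$b_i=2f_i^\top AR_i\check\vartheta-\rho_if_i^\top Af_i,\qquad \mathrm{fee}_i=\frac{G^*_{-i}-G(x_{-i},a)}{x_i}, \tag{3}$$
> and $G^*_{-i}=\max\{G(x',a'):x'\in\mathcal X,\ x_i'=0,\ a'\in E\}$.

The matrices $M_i$ are used only for allocation and payment. The principal still trains by least squares. We use two instances of the mechanism.

- The *concave instance* with margin $\eta\in(0,\frac12]$ has $\kappa=(1+\gamma)/2$ and
$$\mathcal X_\eta=\Big\{x:0\le x_i\le1-\eta,\ \sum_ix_i\le k\Big\}.$$
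Its lottery appends $2k$ dummy coordinates, each equal to $(k-\sum_ix_i)/(2k)$. It draws a set $S$ of size $k$ from Sampford's distribution
$$\Pr[S]\ \propto\ \Big(\sum_{i\in S}(1-x_i)\Big)\prod_{i\in S}x_i\prod_{i\notin S}(1-x_i), \tag{4}$$
and discards the dummies.
- The *integral instance* has $\kappa=1/\gamma$ and $\mathcal X=\{\mathbf 1_S:|S|\le k\}$. It is solved by enumeration and is used only for bounded $k$.

**Theorem 2.2 (Incentives, surplus and welfare).** *For every fixed $h>0$, LASER can be run in expected polynomial time so that it is fully truthful, has no deficit, and is $(\beta\gamma,\beta)$-approximate for all $\beta\in(0,1]$ simultaneously.*

*More precisely, let $k_0=8C(1+1/h)^2$, where $C$ is the absolute constant of Lemma 3.5.*

*(a) If $k\ge k_0$, the concave instance with $\eta=(1-\gamma)/4$ has these properties. Its expected running time is bounded by a polynomial in the input size that does not depend on $h$.*

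*(b) If $k<k_0$, the integral instance has these properties, and runs in $N^{k}$ times polynomial time.*

*(c) For all $h$, $k$ and $\eta$, the concave instance is fully truthful and $((1-\eta)\gamma,1-\eta)$-approximate, in expected time polynomial in the input size and $1/\eta$.*

No better guarantee is possible, even if incentives and payments are ignored.

**Theorem 2.3 (Hardness).** *Fix $h>0$ and $\alpha,\beta\in(0,1]$ with $\alpha>\beta/(1+h)$. It is NP-hard to compute an $(\alpha,\beta)$-approximate allocation, even when all sellers have one record, the same public cost and leverage below $h$, and $k=N$. A randomized algorithm achieving this guarantee in expected polynomial time would imply NP = RP.*

Two variants weaken what the principal needs. The first uses no randomness, and the second uses no leverage bound.

**Proposition 2.4 (Deterministic allocation).** *For any distortion $\delta\in(0,1]$ fixed in advance, the allocation of GRADES has fully truthful payments that are computable in polynomial time. Under honest play their means are the critical bids.*

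**Proposition 2.5 (Unbounded leverage).** *With $h=\infty$, $\gamma=0$, $\kappa=1$, range $\mathcal X_\eta$ and lottery (4), LASER is fully truthful and runs in expected time polynomial in the input size and $1/\eta$. For every nonempty $O$ with $|O|\le k$,*
$$\mathbb E[v(S)-c(S)]\ge(1-\eta)\Big(\frac{v(O)}{2+\max_{i\in O}h_i}-c(O)\Big).$$

Section 3 states the tools behind these results. The proofs are in Appendices B and C.

## 3 A FRAMEWORK FOR SCORED LOTTERIES

The incentives of LASER depend only on the marginals of the lottery. Welfare and surplus also depend on its covariance. In this section $\gamma=0$ is allowed. Given $x$, we write
$$a=a(x),\qquad s_i=\|a_i\|^2,\qquad\mathcal K=K(xa).$$

**Definition 3.1 (Admissible input).** An input to LASER is *admissible* if:

1. $\kappa>0$ and $\mathcal X$ are fixed before the reports;
2. $\mathcal X$ is nonempty, compact, and closed under $x\mapsto x_{-i}$ for each $i$;
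3. the lottery is independent of $\theta$ and of the noise, with $|S|\le k$ and $\Pr[i\in S]=x_i$.

**Theorem 3.2 (Meta-theorem).** *With any admissible input, LASER is fully truthful. Under honest play,*
$$\mathbb E\sum_{i\in S}p_i\le\sum_ix_is_i+\kappa(1-\gamma)\sum_ix_i^2s_i. \tag{5}$$

The reason is that any deviation amounts to choosing a point $(x,a)$ in the program for the seller's true type. An honest report lets the mechanism choose the best such point for her. Her score uses the test labels in place of the other winners' labels, so their deliveries cannot affect her.

### 3.1 VALUE SURROGATES

The number $s_i$ acts as seller $i$'s marginal value. The next two lemmas use it to bound every competing set from above and the lottery from below.

**Lemma 3.3 (Surrogate identity).** *Equation (2) has a unique solution. For all $x'\in[0,1]^N$ and $a'\in E$,*
$$\Phi(x',a')=\kappa\mathcal K+\sum_ix_i's_i-\kappa K(x'a'-xa)-\sum_ix_i'\|a_i'-a_i\|^2. \tag{6}$$
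*Hence $\tilde v(x)=\Phi(x,a)=\kappa\mathcal K+\sum_ix_is_i$, and $\tilde v$ is concave with gradient $(s_i)_i$. For every $O\subseteq[N]$,*
$$\gamma v(O)\le\gamma\kappa^2\mathcal K+\sum_{i\in O}s_i. \tag{7}$$

**Lemma 3.4 (Value of a lottery).** *If $\xi=\mathbf 1_S$ has mean $x$ and $\operatorname{Cov}(\xi)\preceq\operatorname{diag}(x_i-\lambda x_i^2)$, then*
$$\mathbb E\,v(S)\ge(2\kappa-1)\mathcal K+\sum_ix_is_i+\lambda(1-\gamma)\sum_ix_i^2s_i. \tag{8}$$

### 3.2 LOTTERIES

By (5) and (8), there is no deficit when $\lambda\ge\kappa\ge\frac12$. Independent sampling has $\lambda=1$ but can exceed the capacity. Sampford's distribution respects the capacity and comes close.

**Lemma 3.5 (Covariance).** *There is an absolute constant $C\ge1$ with the following property. Let $x\in[0,1)^{n}$ have sum $k$, and let $V=\sum_ix_i(1-x_i)$. Then distribution (4) has marginals $x$, and*
$$\operatorname{Cov}(\mathbf 1_S)\preceq\operatorname{diag}(x_i-\lambda x_i^2),\qquad\lambda=\max\{0,1-C/V\}.$$

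The margin $\eta$ ensures $V\ge\eta k$. It also makes exact sampling efficient, although the optimal $x$ may be irrational.

**Lemma 3.6 (Exact implementation).** *With range $\mathcal X_\eta$, the optimal $x$ is unique. In expected time polynomial in the input size, $1/\eta$ and $L$, one can draw $S$ exactly from its lottery and compute the coefficients of all payments to $L$ bits.*

## A PRELIMINARIES

### A.1 PROJECTION IDENTITIES

**Lemma A.1.** *(i) The value $v(S)$ is the maximum of $2\langle\vartheta,\bar a\rangle-\|\bar a\|^2$ over $a\in E$ supported on $S$. It is attained at $M_i=I(S)^{-1}X_i^\top$ for $i\in S$.*

*(ii) Every $a\in E$ satisfies $\|\bar a\|^2\ge\sum_i\|a_i\|^2/(1+h_i)$. In particular, $K$ is positive definite.*

*Proof.* (i) The expression equals $\|\vartheta\|^2-\|\vartheta-\bar a\|^2$. Among all functions of $(r_i)_{i\in S}$, the posterior mean $I(S)^{-1}\sum_{i\in S}X_i^\top r_i$ is closest to $\vartheta$. Its error has covariance $I(S)^{-1}$.

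(ii) Since $\vartheta,\epsilon_1,\dots,\epsilon_N$ are independent and centered, $\|\bar a\|^2\ge\sum_i\operatorname{tr}(AM_iM_i^\top)$. Also
$$\|a_i\|^2=\operatorname{tr}\big(AM_i(\mathbb I+X_iPX_i^\top)M_i^\top\big)\le(1+h_i)\operatorname{tr}(AM_iM_i^\top).$$
Positive definiteness follows from $1/(1+h_i)>\gamma$. □

### A.2 CITED RESULTS

**Fact A.2** (Darroch, 1964). If a sum of independent Bernoulli variables has integer mean $k$, then $k$ is a mode.

**Fact A.3** (Brändén & Huh, 2020). Elementary symmetric polynomials are Lorentzian. This class is closed under non-negative scaling of variables and non-negative directional derivatives. Its nonzero members are log-concave on the positive orthant.

A *Label Cover* instance is a bipartite graph with, for each edge $e$, a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end.

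**Fact A.4** (Arora et al., 1998; Raz, 1998; Feige, 1998). For each $\zeta>0$, with label sets of constant size, it is NP-hard to distinguish biregular instances in which all edges can be satisfied (YES) from those in which at most a $\zeta$ fraction can be satisfied (NO).

We may assume the graph is regular. If its sides are $U$ and $U'$, make $|U'|$ copies of each left vertex and $|U|$ copies of each right vertex, and join all copies of adjacent vertices. All degrees now equal the original number of edges. Choosing a random copy of each vertex shows that the optimum is unchanged.

## B PROOFS AND DETAILS FOR SECTION 2

### B.1 PROOF OF THEOREM 2.2

Both instances are admissible, by Lemma 3.5 in the concave case. Theorem 3.2 therefore gives full truthfulness. A $(\gamma,1)$ guarantee implies non-negative expected welfare, by taking $O=\emptyset$. It therefore implies every $(\beta\gamma,\beta)$ guarantee. Fix $O$ with $|O|\le k$.

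*Part (c).* Here $2\kappa-1=\gamma$ and $\frac12\le\kappa\le1$. Every coordinate, including the dummies, is at most $1-\eta$, so $V\ge\eta k$. Lemmas 3.4 and 3.5 give, with $\lambda=\max\{0,1-C/(\eta k)\}$,
$$\mathbb E[v(S)-c(S)]\ge\gamma\mathcal K+\sum_ix_i(s_i-c_i)+\lambda(1-\gamma)\sum_ix_i^2s_i. \tag{9}$$
By (7),
$$\gamma v(O)-c(O)\le\gamma\mathcal K+\sum_{i\in O}(s_i-c_i). \tag{10}$$
First-order optimality says that $x$ maximizes the linear function $x'\mapsto\sum_ix_i'(s_i-c_i)$ over $\mathcal X_\eta$. Comparing with $x'=(1-\eta)\mathbf 1_O$ shows that the right side of (9) is at least $1-\eta$ times the right side of (10). Lemma 3.6 gives the running time.

*Part (a).* Now $\eta=(1-\gamma)/4$ and $k\ge k_0=8C/(1-\gamma)^2$. Thus $1/\eta\le\sqrt{2k}$, which gives the running time. Also $\lambda\ge1-(1-\gamma)/2=\kappa$. The right side of (8) is then at least that of (5), so there is no deficit.

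It remains to recover the welfare lost to the margin. Duality for the linear program above gives $\mu\ge0$ and $\nu_i\ge0$ with
$$s_i-c_i\le\mu+\nu_i,\qquad\sum_ix_i(s_i-c_i)=\mu k+(1-\eta)\sum_i\nu_i .$$
If $\nu_i>0$, complementary slackness gives $x_i=1-\eta\ge\frac34$ and $\nu_i=s_i-c_i-\mu\le s_i$. For such $i$,
$$\lambda(1-\gamma)x_i^2s_i\ge\tfrac12\cdot4\eta\cdot\tfrac9{16}\,\nu_i\ge\eta\nu_i .$$
Hence the right side of (9) is at least
$$\gamma\mathcal K+\mu k+\sum_i\nu_i\ \ge\ \gamma\mathcal K+\sum_{i\in O}(s_i-c_i)\ \ge\ \gamma v(O)-c(O).$$

*Part (b).* With $\kappa=1/\gamma$,
$$\Phi(\mathbf 1_S,a)=2\Big\langle\vartheta,\sum_{i\in S}a_i\Big\rangle-\frac1\gamma\Big\|\sum_{i\in S}a_i\Big\|^2 .$$
Lemma A.1(i) gives $\tilde v(\mathbf 1_S)=\gamma v(S)$. The chosen set therefore satisfies
$$v(S)-c(S)\ge\gamma v(S)-c(S)\ge\gamma v(O)-c(O).$$
By (5) and Lemma 3.3, the expected payment is at most $\gamma^{-1}\sum_{i\in S}s_i\le\gamma^{-1}\tilde v(\mathbf 1_S)=v(S)$. This step is a form of the upper submodularity bound of Thiery & Ward (2022). Enumerating the sets of size at most $k$ gives the allocation and all fees. □

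### B.2 PROOF OF THEOREM 2.3

The reduction contaminates each record with nuisance coordinates. These cancel when the purchased records form a satisfying labeling.

Choose a rational $\varepsilon\in(0,1)$ with $3\varepsilon^2<h$ and
$$\alpha(1-2\varepsilon^2)-\frac{\beta}{1+h-3\varepsilon^2}\ge3\varepsilon^2. \tag{11}$$
Put $B=(1+h)/\varepsilon^2$, $L=\lceil4B/\varepsilon^4\rceil$ and $\zeta=\varepsilon^4/(2L^2)$. Take a $\Delta$-regular instance of Fact A.4 with $n$ vertices. Let $\pi_{e,u}$ be $\pi_e$ if $u$ is the left end of $e$, and the identity if $u$ is the right end. Choose a rational $t$ of polynomial size with
$$g=t^2\Delta\in[h-3\varepsilon^2,\ h-2\varepsilon^2).$$

*Construction.* The $d$ coordinates are indexed by $0$, by the vertices, and by the pairs $(e,\sigma)$ of an edge and a right label. For each vertex $u$ and each of its labels $\ell$, one seller holds the row
$$X_{u\ell}=\frac\varepsilon n\mathbf e_0+\varepsilon\,\mathbf e_u\pm t\sum_{e\ni u}\mathbf e_{(e,\pi_{e,u}(\ell))},$$
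with sign $+$ on the left and $-$ on the right. Set $X_0=\mathbb I_d$, so that every leverage is at most $2\varepsilon^2+g<h$. Set $X^{\rm test}=\operatorname{diag}(n/\varepsilon,\varepsilon/d,\dots,\varepsilon/d)$ and $k=N$. Every cost is $1/(d(1+g))$.

Let $X_S$ stack the rows of $S$. The matrix $\mathbb I-I(S)^{-1}=X_S^\top(\mathbb I+X_SX_S^\top)^{-1}X_S$ lies between $0$ and $\mathbb I$, and $X_S\mathbf e_0=(\varepsilon/n)\mathbf 1$. Therefore $\nu(S)\le d\,v(S)\le\nu(S)+\varepsilon^2$, where
$$\nu(S)=\mathbf 1^\top(\mathbb I+X_SX_S^\top)^{-1}\mathbf 1=\max_{w\in\mathbb R^S}\ \big\{2\,\mathbf 1^\top w-\|w\|_2^2-\|X_S^\top w\|_2^2\big\}. \tag{12}$$

*YES instances.* Let $O$ consist of the $n$ sellers of a satisfying labeling, and take $w=\mathbf 1$. All edge coordinates cancel, so $\nu(O)\ge n-\varepsilon^2-\varepsilon^2n\ge(1-2\varepsilon^2)n$. By (11),
$$d\,(\alpha v(O)-\beta c(O))\ge3\varepsilon^2n. \tag{13}$$

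*A bound for all instances.* Fix $S$ and $w$. Let $S_u$ be the set of labels bought at $u$, and let $m_u=\sum_{\ell\in S_u}w_{u\ell}$. Let $m_{e,u,\sigma}$ be the part of this sum with $\pi_{e,u}(\ell)=\sigma$. After dropping coordinate $0$, the objective in (12) is at most $\Delta^{-1}\sum_e\psi_e$, where for $e=\{u,u'\}$,
$$\psi_e=\sum_{z\in e}\Big(2m_z-\varepsilon^2m_z^2-\sum_{\ell\in S_z}w_{z\ell}^2\Big)-g\sum_\sigma(m_{e,u,\sigma}-m_{e,u',\sigma})^2 .$$
We always have $\psi_e\le2/\varepsilon^2$. There are $n\Delta/2$ edges, so $\nu(S)\le n/\varepsilon^2$.

*NO instances.* Call $e$ *matched* if $\pi_{e,u}(S_u)$ meets $\pi_{e,u'}(S_{u'})$. On an unmatched edge, group the bought labels by their image $\sigma$. Each group lies at one endpoint. Drop the terms $-\varepsilon^2m_z^2$. By Cauchy–Schwarz, a group of $j\ge1$ labels with total weight $m$ then contributes at most
$$2m-(1/j+g)m^2\le\frac j{1+gj}\le\frac j{1+g}.$$
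If a fraction $\varphi$ of the edges is matched, summing over edges gives
$$\nu(S)\le\frac{|S|}{1+g}+\frac{\varphi n}{\varepsilon^2}.$$

Suppose $|S|\le Bn$. At most a fraction $2B/L\le\varepsilon^4/2$ of the edges has an endpoint with $|S_u|>L$. Labeling each vertex uniformly from $S_u$, or arbitrarily if $S_u$ is empty, satisfies every other matched edge with probability at least $L^{-2}$. Thus $\varphi\le\varepsilon^4/2+L^2\zeta=\varepsilon^4$.

If instead $|S|>Bn$, then $\nu(S)\le n/\varepsilon^2\le|S|/(1+g)$. In both cases,
$$d\,(v(S)-c(S))\le\varepsilon^2n+\varepsilon^2\le2\varepsilon^2n. \tag{14}$$

*Gap.* Welfare can be evaluated exactly, so by (13) and (14) an $(\alpha,\beta)$-approximate set decides the instance. For a randomized algorithm, note that $d(v(S)-c(S))\le2n/\varepsilon^2$ always holds. On a YES instance the output therefore violates (14) with probability at least $\varepsilon^4/2$. On a NO instance it never does. Truncating long runs and repeating gives an RP algorithm. □

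### B.3 PROOFS OF PROPOSITIONS 2.4 AND 2.5

*Proof of Proposition 2.4.* In round $t\le k$, GRADES adds the remaining seller with the largest score $\phi_t[v(S\cup\{j\})-v(S)]-\hat c_j$, provided this score is positive. Here $\phi_t=(1-\delta/k)^{k-t}>0$.

Fix the reports of the sellers other than $i$, and run this rule without $i$. Let $L_t$ be the set before round $t$, and let $\mu_t$ be the larger of zero and the best score in that round. Until $i$ is chosen, the actual run coincides with this one. So $i$ wins if she bids below, and loses if she bids above,
$$\tau_i(\hat X_i)=\max_t\big\{\phi_t[v(L_t\cup\{i\})-v(L_t)]-\mu_t\big\},$$
where $v$ is computed from the reports.

For a winner $i$, take a maximizing $t$ and put $L=L_t$. Using reported features, let $a_j$ have matrix $M_j=I(L\cup\{i\})^{-1}\hat X_j^\top$ for $j\in L\cup\{i\}$. Define $f_i$ and $b_i$ as in (3), with $R_i=\mathbb I-\sum_{j\in L}M_j\hat X_j$ and $\rho_i=1$. Pay
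$$p_i=\phi_t\big(\Psi+b_i-v(L)\big)-\mu_t,\qquad\Psi=2\Big\langle\vartheta,\sum_{j\in L}a_j\Big\rangle-\Big\|\sum_{j\in L}a_j\Big\|^2 .$$

Let $q_i$ be as in Lemma C.1 below. For $f$ in seller $i$'s true space $E_i$, the quantity $\Psi+q_i(f)$ is the objective of Lemma A.1(i) at $f+\sum_{j\in L}a_j$. It is therefore at most $v(L\cup\{i\})$ computed with her true features, and honest play attains this bound.

By Lemma C.1, a winner who acquires labels expects at most $\tau_i(X_i)$, with equality under honest play. A winner who does not acquire them expects at most $0$, since $\Psi\le v(L)$. Honest play thus achieves the largest possible utility, $\max\{0,\tau_i(X_i)-c_i\}$. After a true report, altering labels costs $\phi_t\|I(L\cup\{i\})^{-1}X_i^\top(\hat y_i-y_i)\|^2$, which gives strictness. □

*Proof of Proposition 2.5.* Theorem 3.2 and Lemma 3.6 give the incentives and the running time. Lemmas 3.3–3.5 give $\mathbb E\,v(S)\ge\mathcal K+\sum_ix_is_i=\tilde v(x)$.

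Let $h_O=\max_{i\in O}h_i$. For $o$ supported on $O$, Lemma A.1(ii) yields
$$\Phi(\mathbf 1_O,o)\ge2\langle\vartheta,\bar o\rangle-(2+h_O)\|\bar o\|^2 .$$
Maximizing over $o$ gives $\tilde v(\mathbf 1_O)\ge v(O)/(2+h_O)$. Now compare $x$ with $(1-\eta)\mathbf 1_O$, using concavity and $\tilde v(0)=0$. □

**Example B.1 (GRADES can overpay and be deceived).** Let $d=k=2$, $X_0=\mathbb I$, $A=\operatorname{diag}(1,0)$, $X_1=(1,2)$ and $X_2=(1,-2)$, with both costs below $1/12$. Each seller alone is worth $1/6$, and together they are worth $2/3$. Both critical bids are $1/2$, so the principal pays $1$ in expectation for a value of $2/3$.

GRADES adds a bonus equal to the realized test improvement from the seller's data alone, minus its predicted mean. Suppose seller 2 really holds $(0,0)$, reports $(1,-2)$, and delivers the label predicted by $\check\theta_0$. The fit does not move, so she receives $1/2-1/6=1/3$. Honesty would earn her nothing. Both conclusions survive a small perturbation that makes $A$ invertible.

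## C DETAILS FOR SECTION 3

### C.1 PROOFS OF LEMMAS 3.3 AND 3.4

*Proof of Lemma 3.3.* Give $E$ the inner product $\sum_i\langle a_i,a_i'\rangle$. View $K$ as a positive definite operator, and let $D_x$ be the operator $a\mapsto xa$. Then (2) reads $(\mathrm{Id}+\kappa KD_x)a=u$ for a fixed $u\in E$. Its solution exists and is unique, because
$$\det(\mathrm{Id}+\kappa KD_x)=\det\big(\mathrm{Id}+\kappa D_x^{1/2}KD_x^{1/2}\big)\ge1. \tag{15}$$

Substituting (2) with $o=x'a'$ into (1) gives
$$\Phi(x',a')=\kappa\big[2K(xa,x'a')-K(x'a')\big]+\sum_ix_i'\big[2\langle a_i,a_i'\rangle-\|a_i'\|^2\big].$$
Completing both squares proves (6). Taking $x'=x$ gives the formula for $\tilde v(x)$. For general $x'$, dropping the squares gives an upper bound, and taking $a'=a$ gives a lower bound:
$$-\kappa K\big((x'-x)a\big)\le\tilde v(x')-\tilde v(x)-\sum_i(x_i'-x_i)s_i\le0 .$$
This proves concavity and identifies the gradient.

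Inequality (7) is trivial for $\gamma=0$. Otherwise, let $o$ be $\gamma$ times the maximizer in Lemma A.1(i) for $O$. Using (2) and $\|\bar o\|^2=K(o)+\gamma\sum_i\|o_i\|^2$,
$$\gamma v(O)=2\langle\vartheta,\bar o\rangle-\frac{\|\bar o\|^2}\gamma=\Big[2\kappa K(xa,o)-\frac{K(o)}\gamma\Big]+\sum_{i\in O}\big[2\langle a_i,o_i\rangle-\|o_i\|^2\big].$$
The first bracket is at most $\gamma\kappa^2\mathcal K$, and the $i$-th summand is at most $s_i$. □

*Proof of Lemma 3.4.* By Lemma A.1(i),
$$v(S)\ge2\Big\langle\vartheta,\sum_i\xi_ia_i\Big\rangle-K(\xi a)-\gamma\sum_i\xi_is_i .$$
By (2) with $o=xa$, the first term has mean $2\kappa\mathcal K+2\sum_ix_is_i$. Next, $K(\xi a)=\xi^\top H\xi$ for a positive semidefinite matrix $H$ with $H_{ii}=(1-\gamma)s_i$. Hence
$$\mathbb E\,K(\xi a)=\mathcal K+\operatorname{tr}\big(H\operatorname{Cov}(\xi)\big)\le\mathcal K+(1-\gamma)\sum_i(x_i-\lambda x_i^2)s_i .$$
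The last term has mean $\gamma\sum_ix_is_i$. Combining the three gives (8). □

### C.2 PROOF OF THEOREM 3.2

**Lemma C.1 (Mean score).** *Condition on the reports, on $S\ni i$, and on seller $i$'s private coins. Using her true residual labels $r_i$, define*
$$q_i(f)=2\langle f,R_i\vartheta\rangle-\rho_i\|f\|^2,\qquad f^*=\rho_i^{-1}R_i\,\mathbb E[\vartheta\mid r_i]=\rho_i^{-1}R_iI(\{i\})^{-1}X_i^\top r_i\in E_i .$$
*Then $\mathbb E\,b_i=q_i(f_i)$. Every square-integrable function $f$ of $r_i$ satisfies*
$$q_i(f)=\rho_i\|f^*\|^2-\rho_i\|f-f^*\|^2 .$$
*If she does not acquire her labels, then $\mathbb E\,b_i\le0$.*

*Proof.* The error $\check\vartheta-\vartheta$ is a linear function of the test noise. It is centered and independent of $f_i$, which proves the first claim. For the second, $\langle f,R_i\vartheta\rangle=\rho_i\langle f,f^*\rangle$ by conditioning on $r_i$. Without labels, $f_i$ is a constant, so $\langle f_i,R_i\vartheta\rangle=0$. □

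*Decomposition.* Fix the other sellers' reports. Their deliveries do not enter $p_i$, so we may treat their reports as true. Let $G^{\rm true}$ be the objective built from those reports and from the true $(X_i,c_i)$, and let $G^*$ be its maximum over $\mathcal X\times E$. The number $G^*_{-i}$ does not depend on $i$'s report, and $U:=G^*-G^*_{-i}\ge0$.

Suppose some report of $i$ leads to $(x,a)$. By independence of the noises, $\langle f,a_j\rangle=\langle f,M_j\hat X_j\vartheta\rangle$ for $f\in E_i$ and $j\ne i$. Expanding (1) therefore gives, for every $f$ in her true space $E_i$,
$$G^{\rm true}\big(x,(f,a_{-i})\big)=G(x_{-i},a)+x_i\big(q_i(f)-c_i\big). \tag{16}$$

*No strategy earns more than $U$.* If $x_i=0$, she earns $0$. Otherwise, condition as in Lemma C.1. If she acquires labels, that lemma and (16) bound her conditional utility by
$$q_i(f^*)-c_i-\mathrm{fee}_i=\frac{G^{\rm true}(x,(f^*,a_{-i}))-G^*_{-i}}{x_i}\le\frac U{x_i}.$$
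If she does not, it is at most $-\mathrm{fee}_i$, and $\mathrm{fee}_i\ge0$ because $x_{-i}\in\mathcal X$. She wins with probability $x_i$, so her expected utility is at most $U$.

*Honest play earns $U$.* After a true report, $(x,a)$ maximizes $G^{\rm true}$. If $x_i=0$, then $U=0$. If $x_i>0$, then $a_i$ maximizes $q_i$ over $E_i$ by (16), so $a_i=f^*$. Honest delivery gives $f_i=a_i$. Her conditional utility is then exactly $U/x_i\ge0$. This proves dominance and individual rationality.

*Payments.* An honest winner has $\mathbb E[p_i\mid S]\le q_i(f^*)=\rho_is_i$. Multiplying by $x_i$ and summing gives (5).

*Strictness.* After a true report, Lemma C.1 shows that altering labels costs
$$\rho_i^{-1}\big\|R_iI(\{i\})^{-1}X_i^\top(\hat y_i-y_i)\big\|^2 .$$
Since $A\succ0$, it suffices to show that $R_i$ is invertible.

Let $R=\mathbb I-\kappa\sum_jx_jM_j\hat X_j$ and $Q_j=I(\{j\})^{-1}\hat X_j^\top\hat X_j$. For every $j$ with $x_j>0$, optimality of $a_j$ gives $M_j=\rho_j^{-1}R_jI(\{j\})^{-1}\hat X_j^\top$, as above. Hence
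$$R=R_j\big(\mathbb I-\kappa x_jQ_j/\rho_j\big).$$
The eigenvalues of $Q_j$ have the form $t/(1+t)$ with $0\le t<h$, so they lie in $[0,1-\gamma)$. Since $\kappa x_j(1-\gamma)<\rho_j$, the second factor is invertible.

Suppose $z^\top R=0$. Then $z^\top R_j=0$, and so $z^\top M_j=0$, for every $j$ with $x_j>0$. The definition of $R$ now gives $z^\top=z^\top R=0$. Thus $R$ is invertible, and so is $R_i$. □

### C.3 PROOF OF LEMMA 3.5

Coordinates with $x_i=0$ can be deleted. Let $T$ contain each $i$ independently with probability $x_i$. Put $\omega_i=x_i(1-x_i)$ and $F_J(r)=\Pr[|T\setminus J|=r]$, with $F=F_\emptyset$. Distribution (4) has density $w/Z$ with respect to the law of $T$, where
$$w(T)=\mathbf 1[|T|=k]\sum_{i\in T}(1-x_i),\qquad Z=\mathbb E\,w=\sum_i\omega_iF_i(k-1).$$

*First two moments.* Let $\mathcal L=\sum_i(\mathbb E_i-\mathrm{Id})$, where $\mathbb E_i$ averages over coordinate $i$. This operator is self-adjoint. The function $\chi_J=\prod_{i\in J}(\mathbf 1[i\in T]-x_i)$ satisfies $\mathcal L\chi_J=-|J|\chi_J$.

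We claim that $w=g+\mathcal Lg$ for $g(T)=(k-|T|)_+$.

- If $|T|<k$, then $g$ agrees with $-\sum_i\chi_i$ at $T$ and all its neighbours, so $g+\mathcal Lg=0$.
- If $|T|>k$, then $g$ vanishes at $T$ and all its neighbours.
- If $|T|=k$, then $g=0$ and $\mathcal Lg=\sum_{i\in T}(1-x_i)$.

It follows that $\mathbb E[w\chi_J]=(1-|J|)\,\mathbb E[g\chi_J]$. For $|J|=1$ this recovers Sampford's result that the marginals are $x$. For $J=\{i,j\}$, the second difference of $g$ in those coordinates is $\mathbf 1[|T\setminus J|=k-1]$. With $\xi=\mathbf 1_S$, we get
$$\operatorname{Cov}(\xi_i,\xi_j)=-\omega_i\omega_jF_{ij}(k-1)/Z\qquad(i\ne j). \tag{17}$$

*The bound with $\lambda=0$.* This case is known (Gabler, 1981), and we include a short proof. When $|S|=k$, we have $\sum_{i\in S}(1-x_i)=\sum_{i\notin S}x_i$. The generating polynomial $\Gamma(z)=\mathbb E\prod_{i\in S}z_i$ is therefore proportional to
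$$\sum_i(1-x_i)\,\frac{\partial}{\partial z_i}\,e_{k+1}\Big(\frac{x_1z_1}{1-x_1},\dots,\frac{x_nz_n}{1-x_n}\Big),$$
where $e_{k+1}$ is the elementary symmetric polynomial. By Fact A.3, the Hessian of $\log\Gamma$ at $\mathbf 1$ is negative semidefinite. That Hessian equals $\operatorname{Cov}(\xi)-\operatorname{diag}(x)$.

*Large $V$.* Assume $V$ exceeds a sufficiently large absolute constant. All implied constants below are absolute. For $|J|\le2$, the variable $|T\setminus J|$ has variance at least $V/2$. The characteristic function of its $i$-th summand has squared modulus $1-4\omega_i\sin^2(t/2)$. Its own characteristic function therefore has modulus at most $e^{-Vt^2/\pi^2}$ on $[-\pi,\pi]$. Writing $\nabla F(r)=F(r)-F(r-1)$, Fourier inversion gives
$$\|\nabla^\ell F_J\|_\infty\le\frac1{2\pi}\int_{\mathbb R}|t|^\ell e^{-Vt^2/\pi^2}dt=O\big(V^{-(\ell+1)/2}\big),\qquad\ell=0,1,2. \tag{18}$$

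Conditioning on coordinate $i\notin J$ gives $F_J=(1-x_i\nabla)F_{J\cup\{i\}}$. Consequently,
$$F_i-F=x_i\nabla F_i,\qquad F_{ij}-F_i-F_j+F=x_ix_j\nabla^2F_{ij}. \tag{19}$$

Fact A.2 and Chebyshev's inequality give $F(k)=\Omega(V^{-1/2})$. From now on, evaluate all these functions at $k-1$. By (18) and (19), $F$ and every $F_i$ are $\Theta(V^{-1/2})$. Hence $Z=\Theta(V^{1/2})$, and
$$F_{ij}-\frac{F_iF_j}F=x_ix_j\Big(\nabla^2F_{ij}-\frac{\nabla F_i\,\nabla F_j}F\Big)=O\big(x_ix_jV^{-3/2}\big).$$

Insert this into (17), and use $-\sum_{i\ne j}u_iu_j\le\sum_iu_i^2$ with $u_i=\omega_iF_iz_i$. For every real vector $z$,
$$z^\top\operatorname{Cov}(\xi)z\le\sum_i\omega_iz_i^2+\frac1{ZF}\sum_i\omega_i^2F_i^2z_i^2+O(V^{-2})\Big(\sum_i\omega_ix_i|z_i|\Big)^2 .$$
The middle term is $O(1/V)\sum_ix_i^2z_i^2$, because $\omega_i\le x_i$. The last term obeys the same bound, by Cauchy–Schwarz and $\sum_i\omega_i^2\le V$. This proves the claim for large $V$. Taking $C$ above the threshold on $V$ makes $\lambda=0$ in all remaining cases. □

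### C.4 PROOF OF LEMMA 3.6

In the coordinates $(M_i)_i$, system (2) has rational coefficients of polynomial size. So $\tilde v$ and its gradient can be evaluated exactly at rational points. By (15) and Cramer's rule, $a(x)$ and its derivatives are bounded by $2^{\rm poly}$ on $[0,1]^N$. The ellipsoid method (Grötschel et al., 1988) then finds an $\varepsilon$-optimal $x'\in\mathcal X_\eta$ in time polynomial in the input size and $\log(1/\varepsilon)$. It approximates each $G^*_{-i}$ in the same way.

*Near-optimal points are near the optimum.* Let $x$ be optimal, and let $a'=a(x')$. By (6),
$$\varepsilon\ge\kappa K(x'a'-xa)+\sum_ix_i'\|a_i'-a_i\|^2+\sum_i(x_i-x_i')(s_i-\hat c_i).$$
By first-order optimality, the last sum is non-negative for every $x'\in\mathcal X_\eta$. Each of the three terms is therefore at most $\varepsilon$. There are two cases for a coordinate $i$.

If $s_i<\hat c_i/2$, then $x_i=0$. The last sum exceeds its value at $x'_{-i}$ by at least $x_i'\hat c_i/2$. Hence $x_i'\le2\varepsilon/\hat c_i$.

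If $s_i\ge\hat c_i/2$, use $(x_i'-x_i)a_i=(x_i'a_i'-x_ia_i)-x_i'(a_i'-a_i)$ to obtain
$$|x_i'-x_i|\sqrt{\hat c_i/2}\le\sqrt{\varepsilon/(\kappa\lambda_{\min}(K))}+\sqrt\varepsilon .$$
The operator $K$ is positive definite and has a rational matrix of polynomial size, so $\lambda_{\min}(K)\ge2^{-\rm poly}$.

Thus $x$ is unique, and both $x$ and $a(x)$ can be computed to $L$ bits in polynomial time.

*Sampling.* To flip a coin of bias $x_i$, compare a uniform random number with $x_i$, refining both one bit at a time. The comparison is undecided after $j$ bits with probability $O(2^{-j})$. The coin is therefore exact and takes expected polynomial time. The same holds for the dummy coordinates.

Draw $T$ using these coins. If $|T|=k$, choose $i\in T$ uniformly and accept $T$ with probability $1-x_i$. In all other cases, restart. The accepted set has law (4). By Fact A.2, each trial succeeds with probability at least $\eta/(N+2k+1)$.

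*Payments.* The coefficients in (3) can be computed to $L$ bits in time polynomial in the input size, $L$ and $\log(1/x_i)$. They are needed only with probability $x_i$, and $x_i\log^r(1/x_i)$ is bounded for each fixed $r$. The expected time is therefore polynomial. If money is discrete, unbiased random rounding of $p_i$, by the same lazy comparison, leaves every expected utility unchanged. □
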